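# Leveling Down in Envy-Constrained Optimal Transport: A Golden-Ratio Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin and Kroer divide a distribution of items among $n$ recipients with prescribed quotas by maximizing welfare under envy constraints. Such constraints must cost someone utility whenever they lower welfare. We ask how much they can cost *everyone at once*. With equal quotas and no envy allowed, the worst-case factor is

$$\Theta\big(n^{1/\varphi^2}\big)=\Theta\big(n^{0.3819\ldots}\big),$$

where $\varphi$ is the golden ratio. There are instances in which unconstrained optimal transport gives every recipient this many times her utility under the optimal envy-free policy, and no policy can ever improve on it by a larger order. With positive envy budgets, the worst-case factor rises to $\sqrt n$, up to a factor $O(\sqrt{\log n})$. The upper bounds come from reading the envy multipliers as an acyclic random walk on the recipients.

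## 1 Introduction

This paper concerns the allocation model of Yin and Kroer [1]. A planner divides a pool of items so that each recipient gets a prescribed fraction of it. Among all policies that keep envy within given budgets, the planner picks one of maximum welfare. Large budgets give a semi-discrete optimal transport (OT) policy, and zero budgets give the best envy-free policy.

In the motivating application of [1], the items are potential donors and the recipients are blood banks. Suppose that the platform switches from OT to the best envy-free policy. One expects some banks to lose and the previously envious banks to gain. However, envy can also be removed by making the envied bundle worse. The switch could therefore *level down*, in Parfit's phrase [13], and leave every bank worse off. A plot of total welfare against envy would not reveal this.

We determine how large such a unanimous loss can be. Let $\varphi=(1+\sqrt5)/2$ and $\kappa=1/\varphi^2=(3-\sqrt5)/2$. For equal quotas, our results are as follows.

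1. No policy gives every recipient more than $18n^\kappa$ times her utility under an optimal envy-free policy. A version of this bound holds for all quotas and budgets.
2. The bound is tight up to a constant, and the dominating policy can be OT itself.
3. With positive budgets, the worst-case factor is between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. Tolerating envy thus makes the worst-case distance from Pareto efficiency polynomially larger.

Section 3 gives the definitions, and Section 4 develops the random walk. Sections 5 and 6 state the results for zero and positive budgets. The appendix contains the proofs.

## 2 Literature Review

**Optimal envy-free division.** Cohler et al. [2] compute welfare-maximizing envy-free cake divisions. The closest work to ours is by Brams et al. [3], who give conditions under which these divisions are Pareto optimal and examples in which they are not. The qualitative failure of Pareto optimality is their observation. We know of no earlier lower bound on the unanimous loss that grows with $n$, and no upper bound better than the factor $n$ implied by proportionality. Work on the price of fairness [4, 5] compares aggregate welfare, which does not determine whether every recipient loses.

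**Approximate Pareto efficiency.** Our measure of inefficiency is essentially that of Immorlica et al. [6], who showed that the probabilistic serial mechanism can be dominated by a factor $\Omega(\log n)$. Garg, Tao and Végh [7] proved the matching upper bound. They also compute envy-free assignments within a constant factor of Pareto efficiency. Assignments that are envy-free and exactly efficient exist [8], but are PPAD-hard to find [9]. Our polynomial loss is therefore caused by selecting an envy-free policy according to its welfare.

**Duality.** The dual scores in Section 4 are those of [1]. Our acyclicity argument adapts envy-cycle elimination [10, 11]. Reading multipliers as a flow is familiar from mechanism design [12]. The main additional tool is an energy inequality for this flow (Lemma 3).

## 3 Problem Formulation

An item is a vector $x\in[0,\bar x]^n$ of valuations, drawn from a distribution $\alpha$. The quotas $p_i>0$ sum to one. A *policy* $\pi$ sends $x$ to recipient $i$ with probability $\pi(i\mid x)$, subject to $\mathbb E_\alpha[\pi(i\mid X)]=p_i$.

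The *bundle* of $i$ is the probability measure $\mu_i(dx)=\pi(i\mid x)\alpha(dx)/p_i$. We write $F(\mu)=\int F\,d\mu$ and $v_i(x)=x_i$, and define

$$u_i(\pi)=v_i(\mu_i),\qquad \bar u_i(\pi)=\max_k v_i(\mu_k).$$

The envy of $i$, as defined in [1], equals $p_i(\bar u_i-u_i)$. Given budgets $\lambda_i\ge0$, a policy is *optimal* if it solves

$$\max_\pi\ \sum_i p_iu_i(\pi)\qquad\text{s.t.}\qquad p_i\big(\bar u_i(\pi)-u_i(\pi)\big)\le\lambda_i\quad\forall i. \tag{1}$$

An *OT policy* maximizes the same objective without the envy constraints. The *Pareto gap* of $\pi$ is

$$\operatorname{gap}(\pi)=\sup\{t:\ \text{some policy }\pi'\text{ has }u_i(\pi')>t\,u_i(\pi)\text{ for all }i\}.$$

**Divisible goods as a special case.** Given finitely many divisible goods with additive valuations, spread mass $1/n$ equally over their valuation vectors. Put the remaining mass on the zero vector, and take $p_i=1/n$. Every fractional allocation of the goods extends to a policy, because zero items fill the quotas. All utilities are multiplied by one common constant. We describe our examples in this form.

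## 4 Optimal Solution Structure

Fix an optimal policy $\pi$ with bundles $\mu_k$, and any policy $\pi'$ with bundles $\nu_j$. From now on, $u_j$ and $\bar u_j$ without an argument refer to $\pi$.

We may assume that there are finitely many item types, each with a single owner under $\pi$. To see this, replace each nonzero measure $\pi(k\mid x)\pi'(j\mid x)\alpha(dx)$ by one type with the same mass and mean valuation. Every policy on these types lifts to the original instance with the same numbers $v_i(\mu_k)$. Both $\pi$ and $\pi'$ are represented, so $\pi$ remains optimal.

Measure quotas in units of the smallest one:

$$q_i=p_i/p_{\min}\ge1,\qquad q(S)=\sum_{i\in S}q_i,\qquad N=q([n])=1/p_{\min}.$$

Then $\sum_kq_k\mu_k=\sum_jq_j\nu_j=N\alpha$.

Problem (1) is now a linear program. An optimal dual solution consists of prices $f(x)$, offsets $g_j$ and multipliers $\gamma_{ij}\ge0$, with $\gamma_{ii}=0$. Writing $c_j=1+\sum_k\gamma_{jk}$, it satisfies

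$$s_j(x):=c_jx_j-\sum_i\gamma_{ij}\frac{q_i}{q_j}x_i+g_j\le f(x). \tag{2}$$

By complementary slackness, equality holds on the support of $\mu_j$. Moreover, $\gamma_{ij}>0$ implies $v_i(\mu_j)=u_i+\lambda_i/p_i=\bar u_i$. We shift $f$ and $g$ by a common constant so that $\min f=0$, and write $m_k=f(\mu_k)$ for the price of bundle $k$.

**Lemma 1.** *Some optimal dual solution has an acyclic support graph $\{(i,j):\gamma_{ij}>0\}$.*

Fix such a solution. Consider the walk that moves from $i$ to $j$ with probability $P_{ij}=\gamma_{ij}/c_i$ and stops with probability $1/c_i$. Let $G=(I-P)^{-1}$. By acyclicity, $G_{ij}$ is the probability that the walk from $i$ visits $j$. Hence $0\le G_{ij}\le1$ and $G_{jj}=1$. Define

$$h_j=\sum_iq_iG_{ij},\qquad (Ty)_j=\frac1{h_j}\sum_iq_iG_{ij}y_i .$$

The operator $T$ is monotone and fixes constant vectors. Since $G=I+GP$,

$$h_j(Ty)_j=q_jy_j+\sum_iP_{ij}h_i(Ty)_i. \tag{3}$$

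Applying $T$ to the scores in (2) recovers each recipient's own valuation, up to an affine change. This gives the following facts.

**Lemma 2.** *There are $\omega_j>0$ and $b_j\ge0$ such that*

$$\rho_j(x)=(\omega_jx_j-b_j)^+,\qquad r_j=\omega_ju_j-b_j,\qquad \bar r_j=\omega_j\bar u_j-b_j$$

*satisfy, for all $j$ and $k$:*

- *(a) $\rho_j\le f$ and $h_j\rho_j\le q_jf+\sum_iP_{ij}h_i\rho_i$;*
- *(b) $h_jr_j=q_jm_j+\sum_iP_{ij}h_i\bar r_i$ and $\bar r_j\ge r_j\ge(Tm)_j\ge0$;*
- *(c) $\rho_j(\mu_k)\le\omega_j\bar u_j$ and $\rho_j(\nu_j)\ge\omega_j\big(u_j(\pi')-u_j\big)$.*

These properties are preserved if $f$, $\omega$ and $b$ are multiplied by a common positive constant.

**Lemma 3.**

- *(a) If $y,z\in\mathbb R_+^n$ satisfy $h_jz_j\le q_jy_j+\sum_iP_{ij}h_iz_i$ for all $j$, then*
$$h_jz_j^2\le2\sum_iG_{ij}q_iy_iz_i\quad\text{for all }j.$$
- *(b) Let $S\neq\emptyset$ and $\sigma=T\mathbf 1_S$. Then $h_j\sigma_j\ge1$ for $j\in S$, and*
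$$\sum_{j\in S}q_j\sigma_j\ge\frac{q(S)^2}{2N}.$$
*Moreover, $S'=\{j\in S:\sigma_j\ge q(S)/(4N)\}$ has $q(S')\ge q(S)/2$.*

## 5 Leveling Down without Envy

**Theorem 1.** *For any distribution, quotas and budgets, let $\pi$ be optimal and let $\pi'$ be any policy. Then some recipient $j$ has*

$$u_j(\pi')\le18\,p_{\min}^{-\kappa}\,\bar u_j(\pi).$$

*In particular, equal quotas and zero budgets give $\operatorname{gap}(\pi)\le18n^\kappa$.*

**Theorem 2.** *For every sufficiently large $n$, there are an absolutely continuous $\alpha$ on $[0,1]^n$ and $\lambda_0>0$ with the following property. Take equal quotas and any budgets in $[0,\lambda_0]$. Then every optimal policy $\pi$ and every OT policy $\pi^\circ$ satisfy*

$$u_i(\pi^\circ)\ge\frac{n^\kappa}{400}\,\bar u_i(\pi)>0\qquad\text{for all }i.$$

Here is some intuition for the exponent. To make everyone lose a factor of order $K$, we arrange recipients in levels of sizes $n_0,n_1,\dots$. The goods that one level wants are spread thinly over the next level. They cannot be moved profitably, because other recipients, called blockers, would become envious.

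Level $\ell$ needs about $Kn_\ell n_{\ell+1}/n_{\ell+2}$ blockers. Keeping this number below $n$ imposes a Fibonacci-type recurrence on $\log n_\ell$. The sizes start near $K$ and $K^2$ and must come back down to about $K$. The growing solution of the recurrence can be avoided once $n$ is of order $K^{\varphi^2}$. The upper bound tracks the matching potential $\max_{\tau}\tau\,q(\{k:m_k\ge\tau\})^\varphi$.

The result also has a form that does not compare utilities across recipients. Call an envy-free policy *undominated* if no envy-free policy Pareto dominates it.

**Corollary 1.** *With equal quotas, the worst-case Pareto gap of an undominated envy-free policy is $\Theta(n^\kappa)$. The same holds for divisible goods with additive valuations and no quotas.*

*Proof.* An undominated policy remains undominated after the reduction in Section 4. A Pareto optimal point of a polytope maximizes a linear function with strictly positive coefficients [14]. After rescaling the valuations, Theorem 1 therefore applies. The lower bound is given by the divisible-goods instance in the proof of Theorem 2. ∎

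## 6 Positive Envy Budgets

Theorem 1 compares $\pi'$ with the best bundle that a recipient sees. With positive budgets, her own bundle may be much worse than that, and the exponent changes.

**Theorem 3.** *With equal quotas and arbitrary budgets, every optimal policy has Pareto gap $O(\sqrt{n\log n})$. For every $n\ge25$, there is an instance with equal quotas and a common positive budget in which every optimal policy has gap at least $(\lfloor\sqrt n\rfloor-1)/8$.*

The example has only one level. Its blockers hold nothing of value, so it costs almost nothing to improve their utility. For the upper bound, we split each $\rho_j$ into two parts. One is controlled by the tight envy constraints, and the other by Lemma 3.

## 7 Limitations and Future Directions

These are worst-case results with unoptimized constants, and they do not predict losses on blood donation data. Three questions remain open.

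- Is the logarithmic factor in Theorem 3 needed?
- Theorem 1 is tight as a function of $p_{\min}$. What is the best bound in terms of $n$ alone when quotas are very unequal?
- Theorem 2 uses valuations of very different scales, which the model of [1] allows. Corollary 1 is unaffected by scaling, but the exponent for welfare maximizers may be smaller if all valuations must have the same mean. What is it?

## A Auxiliary Proofs

### A.1 Proof of Lemma 1

Suppose first that all budgets are positive and that the support graph has a cycle. By complementary slackness, every $i$ on the cycle strictly prefers the bundle of her successor $i^+$. For each such $i$, replace $q_i\mu_i$ by $(q_i-1)\mu_i+\mu_{i^+}$. The result is again a policy.

Every new bundle is a mixture of old bundles, so no $\bar u_l$ increases. Utilities rise strictly on the cycle and are unchanged elsewhere. The new policy is thus feasible and has higher welfare, a contradiction.

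For general budgets, consider $\lambda+\eta\mathbf 1$ as $\eta\downarrow0$. The dual feasible polyhedron does not depend on $\eta$, and it has finitely many faces. One face is therefore optimal along a sequence $\eta\to0$. Any point of this face has acyclic support. It is also optimal at $\eta=0$, because the dual objective is continuous in $\eta$. ∎

### A.2 Proof of Lemma 2

The definition of $s_j$ can be written as

$$q_j(s_j-g_j)=q_jc_jx_j-\sum_iP_{ij}\,q_ic_ix_i.$$

Multiplying by $G$ gives $(Ts(x))_j=\omega_jx_j-b_j$, where $\omega_j=q_jc_j/h_j$ and $b=-Tg$. By (2) and the monotonicity of $T$, we have $\omega_jx_j-b_j\le f(x)$. Evaluating at a type of price zero shows that $b_j\ge0$.

For (a), apply (3) with $y=s(x)$, bound $s_j$ by $f\ge0$, and take positive parts.

For (b), integrate the same instance of (3) against $\mu_j$. We have $s_j(\mu_j)=m_j$, and $v_i(\mu_j)=\bar u_i$ whenever $P_{ij}>0$. This gives the identity. Since $\bar r\ge r$, it follows that $h_jr_j-\sum_iP_{ij}h_ir_i\ge q_jm_j$. Multiplying by $G\ge0$ gives $r\ge Tm$.

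The first part of (c) follows from $\rho_j(x)\le\omega_jx_j$. The second follows from $\rho_j(x)\ge\omega_jx_j-b_j$ and $b_j\le\omega_ju_j$, which holds by (b). ∎

### A.3 Proof of Lemma 3

(a) Multiply the hypothesis by $2z_j$. Using $2z_iz_j\le z_i^2+z_j^2$ and $\sum_iP_{ij}h_i\le h_j$, we get

$$h_jz_j^2\le2q_jy_jz_j+\sum_iP_{ij}h_iz_i^2. \tag{4}$$

Move the last sum to the left and multiply by $G$.

(b) For $j\in S$ we have $h_j\sigma_j\ge q_jG_{jj}\ge1$. Now sum (3) and (4) over $j$, using $1-\sum_jP_{ij}=1/c_i$. This gives

$$\sum_j\frac{h_j}{c_j}=N,\qquad \sum_j\frac{h_j\sigma_j}{c_j}=q(S),\qquad \sum_j\frac{h_j\sigma_j^2}{c_j}\le2\sum_{j\in S}q_j\sigma_j .$$

The Cauchy–Schwarz inequality yields the displayed bound in (b).

If $S''=S\setminus S'$ is nonempty, apply that bound to $S''$ and use $T\mathbf 1_{S''}\le\sigma$. We obtain $q(S'')^2/(2N)\le q(S'')q(S)/(4N)$, so $q(S'')\le q(S)/2$. ∎

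### A.4 Proof of Theorem 1

Let $\theta=1/\varphi$, so that $\varphi=1+\theta$ and $1-\theta=\theta^2=\kappa$. Put $K=17N^\kappa$, and suppose that $u_j(\pi')>(K+1)\bar u_j$ for all $j$. Since $K+1\le18N^\kappa$, it suffices to reach a contradiction.

With $a_j=\omega_j\bar u_j$, Lemma 2 gives

$$\rho_j(\nu_j)>Ka_j,\qquad \rho_j(\mu_k)\le a_j,\qquad a_j\ge(Tm)_j. \tag{5}$$

If all $a_j$ were zero, all valuations would vanish, contradicting the strict inequality. We may therefore scale so that $\sum_jq_ja_j=1$. Then $\Psi=\sum_iq_i\rho_i$ satisfies $\Psi(\mu_k)\le1$ for every $k$.

Apply Lemma 3(a) with $y=f(x)\mathbf 1$ and $z=\rho(x)$. Together with Lemma 2(a) and $q_j\ge1$, this gives

$$\rho_j\le\min\Big\{f,\ \Psi,\ \sqrt{2f\Psi/h_j}\Big\}. \tag{6}$$

By (5) and (6), some $m_k$ is positive. Define

$$Q=\max_{\tau>0}\ \tau\,q(\{k:m_k\ge\tau\})^\varphi>0.$$

Then $q(\{k:m_k\ge t\})\le(Q/t)^\theta$ for all $t>0$.

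**Step 1: improving everyone forces $Q$ to be large.** By (5) and (6),

$$K<\sum_jq_j\rho_j(\nu_j)\le N\!\int\!\min(f,\Psi)\,d\alpha\le\sum_kq_k\min(m_k,1)\le\int_0^1(Q/t)^\theta dt=\varphi^2Q^\theta. \tag{7}$$

**Step 2: improving the owners of expensive bundles forces $Q$ to be small.** Let $\tau$ attain $Q$. Put $S=\{k:m_k\ge\tau\}$, $W=q(S)$ and $\Lambda=8N/W$. Take $\sigma$ and $S'$ from Lemma 3(b).

For $j\in S'$ we have $a_j\ge\tau\sigma_j$, $h_j\sigma_j\ge1$ and $2/\sigma_j\le\Lambda$. Hence (6) gives

$$\rho_j/\sigma_j\le\min\big\{\Lambda f,\sqrt{\Lambda f\Psi}\big\}.$$

Let $\Phi(t)=\min(t,\sqrt t)$. Summing over $S'$ and applying Cauchy–Schwarz within each bundle $\mu_k$,

$$\frac{K\tau W}2\le\sum_{j\in S'}q_j\frac{\rho_j(\nu_j)}{\sigma_j}\le N\!\int\!\min\big\{\Lambda f,\sqrt{\Lambda f\Psi}\big\}\,d\alpha\le\sum_kq_k\Phi(\Lambda m_k).$$

Because $1/2<\theta<1$, the last sum is at most

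$$\int_0^\infty\Phi'(t)\Big(\frac{\Lambda Q}t\Big)^{\theta}dt=\Big(\frac1{1-\theta}+\frac1{2\theta-1}\Big)(\Lambda Q)^\theta=\varphi^4(\Lambda Q)^\theta.$$

Now $\tau W=QW^{1-\varphi}=QW^{-\theta}$ and $\Lambda^\theta=(8N)^\theta W^{-\theta}$. The powers of $W$ cancel, leaving

$$KQ^{\theta^2}\le2\varphi^4(8N)^\theta. \tag{8}$$

By (7), $Q^{\theta^2}>(K/\varphi^2)^\theta$. Substituting in (8) gives $K^\varphi<2\varphi^4(8\varphi^2N)^\theta$. Therefore

$$K<(2\varphi^4)^\theta(8\varphi^2)^\kappa N^\kappa<17N^\kappa,$$

a contradiction. ∎

### A.5 Proof of Theorem 2

Both lower bounds use the following certificate of optimality. Arrange the recipients in a rooted forest, with parent map $\operatorname{par}$. Let $V_i$ be additive valuations on finitely many goods. The *score* of $j$ is $V_j-\sum_{i:\operatorname{par}(i)=j}V_i$.

**Lemma 4.** *Let $A$ assign every good to a recipient whose score for it is strictly the largest. Suppose that $Y=A$ satisfies*

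$$V_i(Y_k)\le V_i(Y_i)+\beta_i\qquad\forall i,k, \tag{9}$$

*with equality when $k=\operatorname{par}(i)$. Fix numbers $\zeta_i>0$. Give roots the valuations $X_i=V_i$ and other recipients the valuations $X_i=\delta\zeta_iV_i$. For small $\delta>0$, $A$ is the unique maximizer of $\sum_iX_i(Y_i)$ among fractional allocations satisfying (9).*

*Proof.* For each non-root $i$, add to the welfare the term

$$(1-\delta\zeta_i)\big(V_i(Y_i)+\beta_i-V_i(Y_{\operatorname{par}(i)})\big).$$

These terms are nonnegative under (9) and vanish at $A$. Up to a constant, the resulting function is

$$\sum_j\Big(V_j-\sum_{i:\operatorname{par}(i)=j}(1-\delta\zeta_i)V_i\Big)(Y_j).$$

For small $\delta$, its unique maximizer over all fractional allocations is $A$. ∎

**Level sizes.** For an integer $d\ge2$, let $K=2^{\lceil d\varphi\rceil}\ge16$. Choose the largest $d$ with $33K^{\varphi^2}\le n$. Increasing $d$ by one multiplies $K$ by at most $4$, so $K>(n/33)^\kappa/4$. In particular, $K/25>n^\kappa/400$.

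For $0\le\ell\le d$, put

$$e_\ell=d-d(-1/\varphi)^\ell-\ell,\qquad n_\ell=K\,2^{\lceil e_\ell\rceil}.$$

Then

$$n_0=K,\quad n_1=\frac{K^2}2,\quad n_d\le2K,\quad K\le n_\ell\le2^{-\ell}K^2,\quad \frac{n_\ell n_{\ell+1}}{n_{\ell+2}}\le2^{d-\ell+2}K. \tag{10}$$

Indeed, $e_0=0$, $e_1=d\varphi-1$, $|e_d|=d\varphi^{-d}<1$ and $e_\ell\le d\varphi-\ell$. Also $e_\ell\ge d-d\varphi^{-\ell}-\ell>-1$, because the middle expression is concave in $\ell$ and exceeds $-1$ at $\ell=0$ and $\ell=d$. The last inequality in (10) follows by rounding the identity $e_\ell+e_{\ell+1}-e_{\ell+2}=d-\ell+1$.

Define

$$t_\ell=\frac{2^{-\ell}}{n_\ell},\qquad w_\ell=\frac{t_\ell n_{\ell+1}}K\quad(\ell\le d-1),\qquad H_\ell=\frac{4Kn_{\ell+1}}{n_{\ell+2}}\quad(\ell\le d-2).$$

Each $H_\ell$ is a power of two and is at least $16$. Moreover, $w_\ell\ge t_\ell$ and $2n_\ell t_\ell/H_\ell=w_{\ell+1}$.

**Recipients.** The forest is a single tree with root $*$.

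- For $0\le\ell\le d-1$, the level $L_\ell$ consists of $n_\ell$ children of the root.
- For $\ell\le d-2$, each $j\in L_\ell$ has a set $B_j$ of $H_\ell$ children, her blockers.
- The remaining $M$ recipients form a set $B_*$ of further children of the root.

By (10), at most $1+2K^2+32\cdot2^dK^2$ recipients lie outside $B_*$. Since $n\ge33K^{2+1/\varphi}\ge33\cdot2^dK^2$, we have $M\ge K^2$.

Let $D$ be the set of leaves, namely the union of $L_{d-1}$, $B_*$ and all the $B_j$.

**Goods.** The table defines the goods and an allocation $A$. In the first three rows, $j\in L_\ell$ with $\ell\le d-2$. We write $U_i=V_i(A_i)$, and all unlisted values are zero.

| Row | One good for each | Owner in $A$ | Nonzero values |
|---|---|---|---|
| 1 | $j$ and $k\in L_{\ell+1}$ | $k$ | $V_j=t_\ell$; $V_k=2t_\ell/H_\ell$; $V_i=t_\ell/H_\ell$ for $i\in B_j$ |
| 2 | $j$ | $j$ | $V_j=2t_\ell$; $V_i=t_\ell/H_\ell$ for $i\in B_j$ |
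| 3 | $i\in B_j$ | $i$ | $V_i=t_\ell/H_\ell$ |
| 4 | $i\in B_*$ | $i$ | $V_i=2/M$; $V_{i'}=1/M$ for $i'\in B_*\setminus\{i\}$; $V_*=1$ |
| 5 | $i\in D$ and $k\in L_0\setminus\{\operatorname{par}(i)\}$ | $k$ | $V_i=U_i$; $V_k=2U_i$ |
| 6 | (a single good) | $*$ | $V_*=25K$; $V_i=U_i$ for each child $i$ of $*$ |

The definition is not circular. Rows 1–4 determine $U_i$ for the leaves, and rows 1–5 determine it for all non-roots.

The sum of $U_i$ is at most $\sum_\ell2^{-\ell}\le2$ over all the $B_j$, and it equals $2$ over $B_*$. Over $L_{d-1}$ it equals $n_{d-1}w_{d-1}=2^{1-d}n_d/K\le1$. Hence $\sum_{i\in D}U_i\le5$, and

$$U_j\le11\quad(j\in L_0),\qquad U_j\le w_\ell+2t_\ell\le3w_\ell\quad(j\in L_\ell,\ \ell\ge1). \tag{11}$$

By (10), $n_\ell w_\ell\le2^{-2\ell-1}K$. The sum of $U_j$ over all levels is therefore at most $11.5K$.

**$A$ is the unique optimal envy-free allocation.** In any bundle other than her own, recipient $i$ values at most one good, and she values it at no more than $U_i$. Rows 2 and 6 give equality for her parent's bundle. Thus (9) holds with $\beta=0$ and the required equalities.

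In each row, the owner has the strictly largest score:

1. The owner scores $2t_\ell/H_\ell$, recipient $j$ scores $0$, and the blockers of $j$ score $t_\ell/H_\ell$.
2. The owner scores $t_\ell$, and her blockers score $t_\ell/H_\ell$.
3. Only the owner has a positive score.
4. The owner scores $2/M$, the rest of $B_*$ score $1/M$, and the root scores $-1/M$.
5. The owner scores $2U_i$, because $i$ is not her child, and $i$ scores $U_i$.
6. The root scores at least $25K-11.5K-2>13K$, and everyone else scores at most $11.5K$.

All scores not mentioned are nonpositive. Apply Lemma 4 with $\zeta_i=1$ for leaves and $\zeta_j=3/H_\ell$ for $j\in L_\ell$, $\ell\le d-2$.

**OT improves everyone.** An OT policy gives each good to a recipient with the largest value $X_i$. For small $\delta$, the goods in row 1 go to $j$, those in row 5 go to $i$, and those in row 4 go to the root. Measured by $V$, and using (11):

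- a leaf $i$ receives at least $(K-1)U_i$;
- a recipient $j\in L_0$ receives at least $n_1t_0=K/2\ge KU_j/22$;
- a recipient $j\in L_\ell$ with $1\le\ell\le d-2$ receives at least $n_{\ell+1}t_\ell=Kw_\ell\ge KU_j/3$;
- the root receives at least $M\ge K^2=KU_*/25$.

So every recipient gains a factor of at least $K/25>n^\kappa/400$, and every $U_i$ is positive.

**A continuous distribution and small budgets.** Embed the goods as in Section 3, and scale all values into $[0,1/2]$ by a common factor. Add independent noise uniform on $[0,\xi]^n$, and allow any budgets in $[0,\xi]$.

A policy for the noisy instance induces a policy for the original one, and each $v_i(\mu_k)$ changes by at most $\xi$. Conversely, following $A$ regardless of the noise is envy-free in the noisy instance.

Let $\xi\to0$. Every limit point of induced optimal policies is envy-free and has at least the welfare of $A$, so it equals $A$. Likewise, every limit point of induced OT policies is an OT policy. The inequality $K/25>n^\kappa/400$ is strict, so compactness gives the theorem for small $\xi$, with $\lambda_0=\xi$. ∎

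### A.6 Proof of Theorem 3

**Lower bound.** Let $K=\lfloor\sqrt n\rfloor-1\ge4$, so that $K^2\le n-K\le2K^2$. Take $K$ roots. Divide the other recipients into sets $B_j$ of children of root $j$, with $K\le|B_j|\le2K$.

For each ordered pair of roots $(j,k)$, create a good owned by $k$ and valued at $1$ by every member of $B_j$. If $j\ne k$, set $V_j=K$ and $V_k=2$. If $j=k$, set $V_j=|B_j|+2$. All other values are zero.

The owner of each good scores $2$, and everyone else scores at most $1$. Root $j$ has utility $|B_j|+2K\le4K$ and has no envy. Each child has utility zero and envy $1$, attained at her parent. Lemma 4 applies with $\zeta_i=1$, with $\beta_i=1$ for children and with $\beta_j=\delta$ for roots. In terms of the valuations $X$, these are equal positive budgets.

Now give half of every good $(j,k)$ to $j$, and share the other half equally within $B_j$. Every root receives at least $K^2/2$, and every child receives positive utility. The gap is therefore at least $K/8$.

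**Upper bound.** Here $q_j=1$ and $N=n$. Put $K=K_0\sqrt{n(1+\ln n)}$ for a large constant $K_0$, and let $\eta=\sqrt n/K$. The symbol $\lesssim$ hides absolute constants that do not depend on $K_0$.

Suppose that $u_j(\pi')>(K+1)u_j$ for all $j$, and now set $a_j=\omega_ju_j=r_j+b_j$. By Lemma 2,

$$Ka_j<\rho_j(\nu_j)\le f(\nu_j).$$

We may thus scale so that $\sum_km_k=1$, and then $\sum_ja_j\le1/K$.

*Step 1: splitting $\rho_j$.* We construct functions $0\le z_j\le\rho_j$ such that, for all $k$,

$$(\rho_j-z_j)(\mu_k)\le\bar r_j,\qquad z_j(\mu_k)\le b_j,\qquad h_jz_j\le f+\sum_iP_{ij}h_iz_i. \tag{12}$$

Proceed in a topological order of the support graph. Given $z_i$ for the predecessors of $j$, put

$$y_j=\frac1{h_j}\sum_iP_{ij}h_i(\rho_i-z_i)\ge0.$$

Lemma 2(b) gives $y_j(\mu_k)\le r_j$, and Lemma 2(a) gives

$$h_j(\rho_j-y_j)^+\le f+\sum_iP_{ij}h_iz_i. \tag{13}$$

On the types owned by $k$, set $z_j=t(\rho_j-y_j)^+$. Here $t\in[0,1]$ is the least value for which the first inequality of (12) holds. It exists because $t=1$ works. If $t>0$, that inequality is an equality, and $\rho_j(\mu_k)\le\bar r_j+b_j$ gives the second. If $t=0$, the second is trivial. The third follows from (13).

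Let $\Psi=\sum_iz_i$, so that $\Psi(\mu_k)\le\sum_ib_i\le1/K$. The entries of $GP=G-I$ are at most one, so Lemma 3(a) gives $\sum_iP_{ij}h_iz_i^2\le2f\Psi$. Applying Cauchy–Schwarz in (13), we obtain

$$\rho_j\le y_j+\frac f{h_j}+\sqrt{\frac{2f\Psi}{h_j}}. \tag{14}$$

*Step 2: three classes of recipients.* Let $L=2\lfloor K/4\rfloor$. Let $E$ consist of $L$ recipients with the largest $m_k$, or of all recipients if $L>n$. Let $\mathcal E$ be the set of types that they own under $\pi$. Put

$$R=\sum_{k\notin E}m_k,\qquad Z=\sum_{k\in E}\sqrt{m_k}.$$

On $\mathcal E$ we have $\nu_j\le\sum_{k\in E}\mu_k$, so $\int_{\mathcal E}y_j\,d\nu_j\le Lr_j\le Ka_j/2$. Using (14) on $\mathcal E$ and $\rho_j\le f$ elsewhere,

$$\frac{Ka_j}2<\frac{f(\nu_j)}{h_j}+\int_{\mathcal E}\sqrt{\frac{2f\Psi}{h_j}}\,d\nu_j+\int_{\mathcal E^c}f\,d\nu_j .$$

Partition the recipients into $J_1,J_2,J_3$ so that the $s$-th term is at least $Ka_j/6$ for $j\in J_s$. Summing within each class gives

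$$\sum_{J_1}h_ja_j\lesssim\frac1K,\qquad \sum_{J_2}\sqrt{h_j}\,a_j\lesssim\frac Z{K^{3/2}},\qquad \sum_{J_3}a_j\lesssim\frac RK. \tag{15}$$

Let $m^{(s)}_k$ be the $k$-th largest bundle price in $J_s$. We bound the left sides of (15) from below.

- For $J_1$, use $h_ja_j\ge h_jr_j\ge m_j$.
- For $J_2$, apply Lemma 3(b) to its $k$ members with the largest prices. At least $k/2$ of them satisfy $\sqrt{h_j}\,a_j\ge m_k^{(2)}\sigma_j\sqrt{h_j}\ge m^{(2)}_k\sqrt{k/(4n)}$.
- For $J_3$, let $S_\tau=\{j\in J_3:m_j\ge\tau\}$. Then $a\ge Tm$ and Lemma 3(b) give
$$\sum_{J_3}a_j\ge\int_0^\infty\frac{|S_\tau|^2}{2n}\,d\tau\ge\frac1{2n}\sum_kk\,m^{(3)}_k.$$

Consequently,

$$\sum_km^{(1)}_k\lesssim\frac1K,\qquad m^{(2)}_k\lesssim\frac{\eta Z}{\sqrt K\,k^{3/2}},\qquad \sum_kk\,m_k^{(3)}\lesssim\eta^2KR. \tag{16}$$

*Step 3: the prices cannot sum to one.* The quantity $R$ is at most the total price left after deleting the $L/2$ largest prices from each of $J_2$ and $J_3$. By (16),

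$$KR\lesssim1+\eta Z+\eta^2KR.$$

Each class has at most $L$ members in $E$. Apply Cauchy–Schwarz to $J_1$ and $J_3$, and use $\sum_{k\le L}k^{-3/4}\lesssim K^{1/4}$ for $J_2$. This gives

$$Z\lesssim1+\sqrt{\eta Z}+\sqrt{\eta^2KR\,(1+\ln n)}.$$

Recall that $\eta^2(1+\ln n)=K_0^{-2}$. For large $K_0$, the first inequality gives $KR\lesssim1+Z$. The second then gives $Z\lesssim1+\sqrt Z$. Hence $Z\lesssim1$ and $KR\lesssim1$. Finally, (16) yields

$$1=\sum_km_k\lesssim\frac1K+\frac{\eta Z}{\sqrt K}+\eta^2KR\lesssim\frac1{K_0},$$

which is false for a sufficiently large absolute constant $K_0$. Therefore $\operatorname{gap}(\pi)\le K+1$. ∎
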